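# The Price of Unknown Features: Misspecification under Low Occupancy Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Low Occupancy Complexity model of Du et al. (2021), the occupancy measures of the greedy policies of an arbitrary value class lie in the span of $d$ features. The learner need not know these features. We ask whether anything is lost by not knowing them, and show that the loss is a factor $\sqrt d$ in tolerance to misspecification.

Suppose the value class contains $Q^\star$ up to error $\eta$, and the occupancies are linear up to error $\eta$. A learner that knows the features, or can resample transitions, reaches suboptimality $\eta$ with polynomially many samples, up to factors of the horizon and a logarithm. A learner with neither advantage can reach $\sqrt d\,\eta$. Our main result is that this exponent cannot be improved. For any small $\alpha>0$, misspecification $\eta=d^{-1/2+\alpha}$ forces constant suboptimality for $\exp(d^{\Omega(1)})$ episodes. The bound holds with two actions and horizon at most $d^\alpha$, and it holds when either one of the two assumptions is exact.

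## 1 Introduction

Guarantees for reinforcement learning (RL) in large state spaces rest on structural assumptions that can only be expected to hold approximately. For linear value functions the cost of approximation is well understood. An error $\eta$ in $d$ dimensions can become an error of order $\sqrt d\,\eta$ in the learned policy, even with known features and a simulator (Du et al., 2020; Lattimore et al., 2020).

The Bilinear Class framework (Du et al., 2021) contains a model of a different kind. Under *Low Occupancy Complexity*, the value class $\mathcal H$ is arbitrary, and the linear structure lies in the state-action distributions of its greedy policies. This structure is implicit, since the algorithm BiLin-UCB never evaluates the features. When the model is exact, knowing them can therefore save at most a polynomial number of samples. This suggests a question.

> Is there anything that a learner can do with the occupancy features that it cannot do without them?

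The answer is yes once the model is slightly misspecified. Table 1 gives the size of the effect.

| | Trajectories, features unknown | Trajectories, features known | Resets |
|---|---|---|---|
| Linear value functions (Du et al., 2020) | not applicable | at least $\sqrt d$ | at least $\sqrt d$ |
| Low Occupancy Complexity (this work) | $\sqrt d$ | $1$ | $1$ |

*Table 1: The factor by which a sample efficient learner multiplies the misspecification, up to logarithms and powers of the horizon.*

**Our Contributions.** The model can be wrong in two ways. The class $\mathcal H$ may miss $Q^\star$ by $\eta_Q$ in the supremum norm, and the occupancies may miss the feature span by $\eta_D$ in $\ell_1$.

- *A lower bound without the features.* Either error, with the other equal to zero, is amplified by $\sqrt d$ (Theorem 5.1). This is our main result. In particular, amplification occurs even when the linear structure is exact. A variant of BiLin-UCB matches the bound (Theorem 5.2).
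- *No amplification with the features.* Given the features, or a finite list that contains them, the error is $(2H+1)\eta_Q+\widetilde O(H^2)\eta_D$, where $H$ is the horizon. The same holds without the features if the learner can resample transitions (Theorem 5.3).
- *A new hard instance.* By Theorem 5.3, no construction that remains hard with a simulator can prove Theorem 5.1. Ours keeps the occupancies low dimensional by cancelling a visible effect of the actions against a hidden one.

**Organization.** Section 2 discusses earlier work, and Sections 3 and 4 define the setting and the model. Section 5 gives the algorithm, states the results and proves the upper bounds. Section 6 proves the lower bound, and Section 7 concludes.

## 2 Related Work: Misspecification and Occupancy Models

**Misspecification.** Jiang et al. (2017) give a robust version of their Bellman rank algorithm, whose error grows with the square root of the rank. Theorem 5.2 is the corresponding statement for BiLin-UCB, and we include its routine proof for completeness. The lower bounds of Du et al. (2020) and Lattimore et al. (2020) concern approximately linear value functions. Their instances do not have low occupancy complexity (Section 4.1).

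The closest positive result is that of Amortila et al. (2024a). They avoid amplification under coverability, the existence of one distribution that dominates all occupancies up to a bounded factor (Xie et al., 2023). They assume that the value class is approximately Bellman complete. Exact low occupancy complexity implies coverability for the greedy policies. So Theorem 5.1 shows that approximate realizability cannot replace approximate completeness in such a result.

**Occupancy Models.** Huang et al. (2023) study low-rank MDPs with density features. Amortila et al. (2024b) learn under coverability by weighting Bellman errors with density ratios. Mhammedi et al. (2024) use resets to estimate Bellman errors at individual states. The two tests behind Theorem 5.3 adapt the last two ideas, and the analysis uses the pointwise potential of Xie et al. (2023). Our addition there is to control errors in the occupancy model without losing a power of $d$.

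**Lower Bounds.** Resets are known to help exponentially for linear $Q^\star$ with an action gap (Wang et al., 2021; Li et al., 2021). Hardness despite good coverage is known for offline RL (Foster et al., 2022; Jia et al., 2024) and for learning with only a policy class (Krishnamurthy et al., 2025; Li, 2026). We know of no earlier lower bound on amplification for online RL with a value class and low-rank occupancies.

Our construction borrows three devices. Low-rank approximation of the identity matrix comes from Du et al. (2020). Geometric decay of values along wrong trajectories comes from Weisz et al. (2021). Hiding a latent state in a large random observation space follows Sekhari et al. (2021) and Foster et al. (2022).

## 3 Setting

We consider an episodic MDP with steps $h\in[H]=\{0,\dots,H-1\}$, countably many states, finitely many actions, a fixed initial state $s_0$ and random rewards in $[0,1]$. States carry their step index, and a condition at step $h$ refers to the states of that step. The optimal values are $Q^\star_h$ and $V^\star_h$, and $d_h^\pi$ is the distribution of $(s_h,a_h)$ under $\pi$.

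The hypothesis class is a finite product $\mathcal H=\mathcal H_0\times\dots\times\mathcal H_{H-1}$. A hypothesis $f$ consists of functions $Q_{h,f}\in\mathcal H_h$ with values in $[0,H]$. We set $V_{h,f}=\max_aQ_{h,f}(\cdot,a)$ and $V_{H,f}=0$. The greedy policy $\pi_f$ breaks ties toward the first action.

For a transition $o_h=(r_h,s_h,a_h,s_{h+1})$, define the discrepancy and the Bellman error by

$$\ell(o_h,f)=Q_{h,f}(s_h,a_h)-r_h-V_{h+1,f}(s_{h+1}),\qquad \mathcal E_{h,f}(s,a)=\mathbb E[\ell(o_h,f)\mid s_h=s,a_h=a].$$

Write $\langle u,e\rangle=\sum_{s,a}u(s,a)e(s,a)$. Telescoping gives

$$V_{0,f}(s_0)-V^{\pi_f}(s_0)=\sum_{h}\langle d_h^{\pi_f},\mathcal E_{h,f}\rangle. \tag{1}$$

## 4 Misspecified Low Occupancy Complexity

**Definition 4.1.** Let $\eta_Q,\eta_D\in[0,1]$. An MDP and a class $\mathcal H$ have *$(d,\eta_Q,\eta_D)$ low occupancy complexity* if the following hold.

1. Some $f^\star\in\mathcal H$ satisfies $\|Q_{h,f^\star}-Q_h^\star\|_\infty\le\eta_Q$ for all $h$.
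2. For each $h$ there is a subspace $U_h\subset\ell_1(\mathcal S\times\mathcal A)$ of dimension at most $d$ such that every $d_h^{\pi_f}$, $f\in\mathcal H$, is within $\ell_1$ distance $\eta_D$ of $U_h$.

For $\eta_Q=\eta_D=0$, this is Definition 4.7 of Du et al. (2021) with $d$-dimensional features. The first condition implies

$$|\mathcal E_{h,f^\star}|\le2\eta_Q,\qquad V_{0,f^\star}(s_0)\ge V^\star(s_0)-\eta_Q. \tag{2}$$

Every learner knows $\mathcal H,d,\eta_Q,\eta_D$ and can run episodes from $s_0$. We compare three kinds.

- An *implicit* learner has nothing more.
- An *explicit* learner also has a finite list $\Upsilon$ of sequences $(U_h)_h$ of subspaces of dimension at most $d$, one of which satisfies condition 2. Known features correspond to $|\Upsilon|=1$.
- A learner *with resets* does not know the features, but can draw further independent transitions from any pair $(s,a)$ that it visits.

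### 4.1 Warmup: the envelope of a subspace

**Lemma 4.1 (Envelope).** If $U\subset\ell_1$ has dimension at most $d$, there is $\bar u\ge0$ with $\|\bar u\|_1\le2d$ such that $|u|\le\bar u$ pointwise whenever $u\in U$ and $\|u\|_1\le2$.

*Proof.* By Auerbach's lemma, $U$ has a basis of unit vectors $b_j$ in which every coordinate of every $u$ is at most $\|u\|_1$ in absolute value. Take $\bar u=2\sum_j|b_j|$. ∎

It follows that at most $2d/(1-\eta_D)$ distributions with disjoint supports can lie within $\eta_D$ of $U$. This excludes the usual hard instances, in which exponentially many policies reach different leaves of a tree or pull different arms.

## 5 The Algorithm and Theory

All three learners use the optimistic scheme of BiLin-UCB. They differ only in how they test a hypothesis on a batch of data.

**Algorithm 1.** The inputs are a number of iterations $T$, a batch size $m$ and a tolerance $\rho$.

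1. For $t=0,\dots,T-1$:
   - Let $f_t$ maximize $V_{0,g}(s_0)$ among the $g\in\mathcal H$ that pass the test on $\mathcal D_{i,h}$ for all $i<t$ and all $h$.
   - Run $\pi_{f_t}$ for $m$ episodes, and let $\mathcal D_{t,h}$ be the transitions seen at step $h$.
2. Return the policy $\pi_{f_t}$ with the largest average return.

With $\widehat{\mathbb E}$ denoting the average over $\mathcal D_{i,h}$, the tests are

$$
\begin{aligned}
\text{implicit:}\quad&\big|\widehat{\mathbb E}[\ell(o,g)]\big|\le2\eta_Q+\rho,\\
\text{explicit:}\quad&\widehat{\mathbb E}\big[w(s,a)(\ell(o,g)-2\eta_Q)\big]\le\rho\quad\text{for all }w\in\mathcal W_h,\\
\text{resets:}\quad&\widehat{\mathbb E}\big[(\widehat{\mathcal E}_{h,g}(s,a)-2\eta_Q)_+\big]\le\rho .
\end{aligned}
$$

Here $\widehat{\mathcal E}_{h,g}(s,a)$ is the average of $\ell(\cdot,g)$ over $m$ fresh transitions from $(s,a)$.

To define $\mathcal W_h$, take each candidate subspace $U_h$ in $\Upsilon$ with its envelope $\bar u$. Choose a $\rho$-net of size at most $(1+4/\rho)^d$ inside its $\ell_1$ ball of radius 2. Include in $\mathcal W_h$ every function

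$$w=\frac{v_t}{\bar u+v_0+\dots+v_{t-1}},\qquad t<T, \tag{3}$$

where the $v_i$ are positive parts of net points and $0/0=0$. These functions take values in $[0,1]$, and $\ln|\mathcal W_h|\le\ln(T|\Upsilon|)+Td\ln(1+4/\rho)$.

### 5.1 Main Theory: The Price of Unknown Features

**Theorem 5.1 (Implicit learners, lower bound).** Fix $\alpha\in(0,1/4]$ and one of the two cases

$$\text{(I)}\ \ \eta_Q=d^{-1/2+\alpha},\ \eta_D=0,\qquad\qquad\text{(II)}\ \ \eta_Q=0,\ \eta_D=d^{-1/2+\alpha}.$$

There is $c>0$ such that, for all sufficiently large $d$, there are a class $\mathcal H$ and a finite family of MDPs with the following properties.

1. There are two actions, $H\le d^\alpha$ and $\ln|\mathcal H|\le H^2$.
2. Every MDP in the family has $(d,\eta_Q,\eta_D)$ low occupancy complexity with $\mathcal H$.
3. For every implicit learner that uses at most $\exp(d^c)$ episodes, there is an MDP in the family on which its output $\hat\pi$ satisfies $V^\star(s_0)-V^{\hat\pi}(s_0)>1/8$ with probability at least $0.9$.

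The same holds with $(\ln d)^{O(1/\alpha)}/\sqrt d$ in place of $d^{-1/2+\alpha}$ and $d^{\ln d}$ in place of $\exp(d^c)$.

Since $\alpha$ is arbitrary, no implicit learner with polynomial sample complexity has amplification $d^{1/2-\gamma}\,\mathrm{poly}(H,\ln|\mathcal H|)$ for any $\gamma>0$.

For the upper bounds, fix $\epsilon,\delta\in(0,1)$ and put $\iota=\ln(2dH/\epsilon)$. "Polynomial" means polynomial in $d,H,1/\epsilon,\ln|\mathcal H|,\ln(1/\delta)$ and, for explicit learners, $\ln|\Upsilon|$.

**Theorem 5.2 (Implicit learners, upper bound).** With the implicit test and suitable parameters, Algorithm 1 uses polynomially many episodes and, with probability at least $1-\delta$, returns $\hat\pi$ with

$$V^\star(s_0)-V^{\hat\pi}(s_0)\le O\big(H\sqrt{d\iota}\,\big)(\eta_Q+H\eta_D)+\epsilon .$$

**Theorem 5.3 (Known features or resets).** With either of the other two tests and suitable parameters, Algorithm 1 uses polynomially many transitions and, with probability at least $1-\delta$, returns $\hat\pi$ with

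$$V^\star(s_0)-V^{\hat\pi}(s_0)\le(2H+1)\eta_Q+O(H^2\iota)\,\eta_D+\epsilon .$$

On the instances of Theorem 5.1 with $\alpha<1/6$, the first two terms tend to zero as $d$ grows. Revealing the features thus reduces the sample complexity of those instances from $\exp(d^{\Omega(1)})$ to $\mathrm{poly}(d)$.

### 5.2 Proof of Theorem 5.2 and Theorem 5.3

**Notation.** Write $d_{t,h}=d_h^{\pi_{f_t}}$ and $\mathcal E_{t,h}=\mathcal E_{h,f_t}$.

**Lemma 5.1 (Uniform convergence).** For some $m$ that is polynomial in the parameters above and in $T$ and $1/\rho$, the following hold with probability at least $1-\delta$. The hypothesis $f^\star$ passes every test, and every average return is within $\rho$ of its mean. Moreover, for all $i<t$ and all $h$:

- with the implicit test, $|\langle d_{i,h},\mathcal E_{t,h}\rangle|\le2\eta_Q+2\rho$;
- with the explicit test, $\langle d_{i,h},w(\mathcal E_{t,h}-2\eta_Q)\rangle\le3\rho$ for all $w\in\mathcal W_h$;
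- with resets, the last inequality holds for every function $w$ with values in $[0,1]$.

*Proof.* All averaged quantities are bounded by $4H$. By Hoeffding's inequality and a union bound, we may assume that the batch averages of the return, of $\ell(\cdot,g)$, of $w(\ell(\cdot,g)-2\eta_Q)$ and of $(\mathcal E_{h,g}-2\eta_Q)_+$ are within $\rho$ of their means. This holds for every batch, every $g\in\mathcal H$ and every $w\in\mathcal W_h$. We may also assume that each of the at most $mHT|\mathcal H|$ estimates $\widehat{\mathcal E}_{h,g}(s,a)$ is within $\rho$ of its mean.

Then $f^\star$ passes by (2), and the first two items hold because $f_t$ passes. With resets, passing gives $\langle d_{i,h},(\mathcal E_{t,h}-2\eta_Q)_+\rangle\le3\rho$, which implies the third item. ∎

We work on this event. The returned policy is within $2\rho$ of the best $\pi_{f_t}$. By the choice of $f_t$, (1) and (2),

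$$V^\star(s_0)-V^{\pi_{f_t}}(s_0)\le\eta_Q+\sum_h\langle d_{t,h},\mathcal E_{t,h}\rangle. \tag{4}$$

The main lemma for Theorem 5.3 bounds these terms on average. The dimension enters only through $d/T$.

**Lemma 5.2 (Pointwise potential with errors).** For $t<T$, let $d_t$ be distributions and $v_t,e_t$ be functions with $0\le v_t\le\bar u$, $\|d_t-v_t\|_1\le\eta$ and $|e_t|\le E$, where $\|\bar u\|_1\le2d$. Let $w_t$ be given by (3). If $\langle d_i,w_te_t\rangle\le3\rho$ for all $i<t$, then

$$\frac1T\sum_t\langle d_t,e_t\rangle\le E\eta+2E\ln(1+T)\Big(\eta+\frac{2d}T\Big)+3T\rho .$$

*Proof of Theorem 5.3.* Fix $h$, and use the envelope and the net of the true subspace $U_h$. Each $d_{t,h}$ is within $\eta_D+\rho$ of a net point. Being nonnegative, it is at least as close to the positive part $v_t$ of that point. Apply Lemma 5.2 with $e_t=\mathcal E_{t,h}-2\eta_Q$, $E=4H$ and $\eta=\eta_D+\rho$. Summing over $h$ and using (4) bounds the suboptimality of the output by

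$$(2H+1)\eta_Q+4H^2\big(1+2\ln(1+T)\big)(\eta_D+\rho)+\frac{16dH^2\ln(1+T)}{T}+(3HT+2)\rho .$$

Take $T=\lceil CdH^2\iota/\epsilon\rceil$ and $\rho=\epsilon/(CH^2T)$ for a large constant $C$. ∎

*Proof of Theorem 5.2.* By John's theorem, $U_h$ has a Euclidean norm with $\|u\|_1\le|u|\le\sqrt d\|u\|_1$. Let $X_{t,h}\in U_h$ be within $\eta_D$ of $d_{t,h}$. Let $W_{t,h}\in U_h$ represent the functional $u\mapsto\langle u,\mathcal E_{t,h}\rangle$. Then $|X_{t,h}|\le2\sqrt d$ and $|W_{t,h}|\le2H$, and for $i<t$,

$$|W_{t,h}^\top X_{i,h}|\le\Delta:=2\eta_Q+2H\eta_D+2\rho .$$

Put $\lambda=\rho^2/H^2$ and $\Sigma_{t,h}=\lambda I+\sum_{i<t}X_{i,h}X_{i,h}^\top$, so that $\|W_{t,h}\|^2_{\Sigma_{t,h}}\le T\Delta^2$. The matrix determinant lemma and the determinant-trace inequality give

$$\sum_{t,h}\ln\big(1+\|X_{t,h}\|^2_{\Sigma_{t,h}^{-1}}\big)\le Hd\ln(1+4T/\lambda).$$

With $T=\lceil CdH\iota\rceil$ and $\rho=\epsilon/(5\sqrt{HT})$, the right side is at most $T$. Hence some $t$ has $\sum_h\|X_{t,h}\|^2_{\Sigma_{t,h}^{-1}}\le e-1<2$. For this $t$, Cauchy–Schwarz bounds the right side of (4) by $\eta_Q+2H^2\eta_D+\sqrt{2HT}\Delta$. Adding $2\rho$ proves the theorem. ∎

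*Proof of Lemma 5.2.* Wherever $\bar u>0$, we have $\prod_t(1+w_t)=1+\sum_tv_t/\bar u\le1+T$. Since $w_t\in[0,1]$, it follows that $\sum_tw_t\le2\ln(1+T)$ at every point. The identity $v_t=w_t(\bar u+\sum_{i<t}v_i)$ gives

$$\langle d_t,e_t\rangle\le E\eta+\langle v_t,e_t\rangle\le E\eta+E\langle\bar u,w_t\rangle+\sum_{i<t}\Big(3\rho+E\langle|v_i-d_i|,w_t\rangle\Big).$$

Sum over $t$. Then apply the pointwise bound on $\sum_tw_t$ against $\bar u$ and against each $|v_i-d_i|$. ∎

## 6 Sample Complexity Lower Bound for Implicit Learners

In our construction the agent types strings and receives random tokens. A hypothesis is a sequence of strings, together with a balance that it stakes on the tokens favoring those strings. In an *open* phase the token is biased toward the typed string. In a *sealed* phase it is biased against that string, and the two biases cancel. The state then forgets which kind of phase occurred, so the rank of the occupancies does not grow from phase to phase.

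Hypotheses ignore the adverse bias. When a typical string is typed, a wrong hypothesis therefore has a large Bellman error on a hidden event of probability about $d^{-1/2}$. In case (I), the true hypothesis has an error of about $d^{-1/2}$ on a much more frequent hidden event, and trajectories cannot tell these two situations apart. In case (II), a rare branch with a large memory cancels the small average error altogether.

### 6.1 Strings, windows and tokens

Fix integers $p,k\ge1$ and a power of two $q\ge4k$. Set

$$n=kq,\quad L=pn\log_2q,\quad K=8k^2,\quad H=K(L+2)+2,\quad\beta=(2/q)^p,\quad\zeta=e^{-k/3}/H .$$

We read a string $x\in\{0,1\}^L$ as $p$ consecutive rows, each made of $n$ symbols of $\log_2q$ bits. A *window* $J$ selects one symbol position in each row, and $x_J$ is the content of $x$ at these positions. There are $n^p$ windows, and $\mathbb E_J$ is the uniform average over them. Let $\kappa(x,z)=\mathbb E_J\mathbf 1\{x_J=z_J\}$.

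Call $x$ *near* $z$ if they agree at more than $2k$ symbol positions of some row, and *far* from $z$ otherwise. Every string is near itself. By counting and by the Chernoff bound,

$$x\text{ far from }z\ \Longrightarrow\ \kappa(x,z)\le\beta,\qquad\qquad\Pr_{z\text{ uniform}}[x\text{ near }z]\le pe^{-k/3}. \tag{5}$$

A *token* is a function $\xi:\{0,1\}^L\to\{\pm1\}$. We use the following laws on tokens.

- $\mu_J$ is uniform on the tokens that depend on $z$ only through $z_J$, and $\mu=\mathbb E_J\mu_J$.
- $\mu^\pm_{J,x}$ is $\mu_J$ conditioned on $\xi(x)=\pm1$. It depends on $x$ only through $x_J$.
- $\chi_x$ has independent entries $\xi(z)$ with means $\min\{1,\kappa(x,z)/\beta\}$.

They satisfy

$$\tfrac12(\mu^+_{J,x}+\mu^-_{J,x})=\mu_J,\qquad\mathbb E_{\mu^\pm_{J,x}}\xi(z)=\pm\mathbf 1\{x_J=z_J\},\qquad\mathbb E_\mu\xi(z)=0. \tag{6}$$

Finally, define

$$\tau_x=\begin{cases}\frac12\mathbb E_J\mu^-_{J,x}+\frac12\mu&\text{in case (I)},\\[2pt]\frac12\mathbb E_J\mu^-_{J,x}+\frac\beta2\chi_x+\frac{1-\beta}2\mu&\text{in case (II)}.\end{cases}$$

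In both cases $\mathbb E_{\tau_x}\xi(z)\le0$ for all $x$ and $z$.

### 6.2 The MDPs and the hypothesis class

Each MDP has a secret $y=(y^1,\dots,y^K)$ with $y^i\in\{0,1\}^L$. The actions are $0$ and $1$. An episode consists of $K$ phases, a settlement step and a payment step. A phase has an opening step, $L$ typing steps and a closing step. Actions matter only at typing steps.

A state has a visible part and a hidden part. Besides the step index, the visible part is either one of two absorbing values, *win* and *lose*, or it consists of:

- the tokens $\xi_1,\xi_2,\dots$ of the completed phases;
- at typing and closing steps, whether the current phase is open or sealed;
- in an open phase, a window $J$ and the bits typed so far inside $J$.

**Balances and claims.** Let $\sigma(b)=\frac b{2k}\mathbf 1\{b\le\frac12\}$. The balance of $y$ is defined by

$$B_0=\tfrac14,\qquad B_i=B_{i-1}+\sigma(B_{i-1})\big(\xi_i(y^i)-\tfrac13\big).$$

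The *claim* $C_y(s)$ is a function of the visible part. It equals $1$ at win, $0$ at lose, $B_{i-1}$ at the opening step of phase $i$, and $B_K$ at the settlement step. At the other steps of phase $i$,

$$C_y(s)=B_{i-1}+\sigma(B_{i-1})\big(I-\tfrac13\big).$$

Here $I=1$ if the phase is open and all bits recorded so far agree with $y^i$, and $I=0$ otherwise. All balances and claims lie in $[0,1]$.

**Transitions.** Phase $i$ proceeds as follows.

1. *Opening.* With probability $1/3$ the phase is open, with a uniform window. Otherwise it is sealed, and a hidden mode is drawn from the list below.
2. *Typing.* The $L$ actions spell a string $x$. In every phase, a hidden detector decides whether $x$ is near $y^i$. It stores the number of agreements in the current row and whether the current symbol agrees so far, or else a permanent flag "near". It thus has at most $4k+3$ states.
3. *Closing.* If the detector reports near, the next state is win with probability $C_y(s)$ and lose otherwise. If not, a token $\xi_i$ is appended and all other information about the phase is erased. In an open phase, $\xi_i\sim\mu^+_{J,x}$. In a sealed phase, the token is drawn according to the mode.

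The modes, with their probabilities given that the phase is sealed, are these.

- **Mode A** (both cases, probability $1/2$). Draw a uniform hidden window $J$ at the opening and record $x_J$. Draw the token from $\mu^-_{J,x}$ if $x_J\ne y^i_J$, and from $\mu$ otherwise.
- **Mode B** (case (I), probability $1/2$). Draw $u_1,\dots,u_p$ independently and uniformly from $\{1,\dots,2k\}$ at the opening. In row $j$, record the position of the $u_j$-th symbol at which $x$ and $y^i$ agree, if there is one. If all $p$ positions exist, they form a window $J$, and with probability $\beta$ the token is drawn from $\mu^-_{J,y^i}$. In every other event it is drawn from $\mu$.
- **Mode C** (case (II), probability $\beta$). Record all of $x$. If $x$ is far from $y^i$, draw from $\chi_x$ with probability $1/2$, and from $\mu^-_{J,x}$ with probability $1/(2\beta n^p)$ for each $J$ with $x_J=y^i_J$. These probabilities sum to at most 1 by (5). In every other event draw from $\mu$.
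- **Mode D** (case (II), probability $1/2-\beta$). Record nothing and draw from $\mu$.

At the settlement step, an unabsorbed state moves to win with probability $B_K$ and to lose otherwise.

**Rewards.** The payment step gives reward 1 at win. At every typing step, including in absorbed states, playing the corresponding bit of $y$ gives a Bernoulli($\zeta$) *bonus*. All other rewards are zero. The bonus serves only to make greedy actions unique.

**Hiding.** The possible values of the hidden part do not depend on $y$. Encode them as residues modulo a large integer $D$, and read unused residues as some fixed valid value. Let $M=\lceil4H^2e^k\rceil$. Besides $y$, each MDP has a fixed table $\mathrm{pad}:[M]\to\mathbb Z_D$.

On each transition, a uniform index $j\in[M]$ is drawn, and the new hidden part $\omega$ is presented as the *label* $(j,\omega+\mathrm{pad}(j))$. A state is a visible part together with a label, except that $s_0$ needs no label. The table determines $\omega$ from the label, so this is a fully observed finite MDP. Our family contains one MDP for each pair $(y,\mathrm{pad})$.

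**Hypotheses.** Let $n_h$ be the number of typing steps at or after step $h$. At a typing step, the next visible part $\mathrm{next}(s,a)$ is determined by the current visible part and the action. Writing $y_h$ for the bit of $y$ that belongs to this step, define

$$Q_{h,y}(s,a)=\begin{cases}C_y(\mathrm{next}(s,a))+\zeta\mathbf 1\{a=y_h\}+\zeta n_{h+1}&\text{at typing steps},\\ C_y(s)+\zeta n_h&\text{at other steps}.\end{cases}$$

Let $\mathcal H_h=\{Q_{h,y}\}_y$ and $\mathcal H=\prod_h\mathcal H_h$. Then $\ln|\mathcal H|\le HKL\le H^2$.

Playing $y_h$ preserves $C_y$, and the other action cannot increase it. So $V_{h,y}=C_y+\zeta n_h$, and in every state the greedy action is $y_h$ at typing steps and $0$ at other steps. In particular, **every $\pi_f$ with $f\in\mathcal H$ plays a fixed sequence of actions**.

### 6.3 Proof of Theorem 5.1

The theorem follows from three lemmas.

**Lemma 6.1 (Occupancies).** Condition 2 of Definition 4.1 holds in dimension $64k^{p+1}q^{2p}$, with $\eta_D=0$ in case (I) and $\eta_D\le K\beta$ in case (II).

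**Lemma 6.2 (Values).** In an MDP with secret $y$, we have $V^\star(s_0)\ge1/4$. Moreover, $0\le Q_{h,y}-Q^\star_h\le\beta$ in case (I), and $Q_{h,y}=Q_h^\star$ in case (II).

**Lemma 6.3 (Indistinguishability).** Let $y$ and $\mathrm{pad}$ be uniform. The output of any implicit learner that uses $N\le e^{k/4}$ episodes satisfies

$$\mathbb E\,V^{\hat\pi}(s_0)\le(N+1)(Kp+5)e^{-k/3}.$$

*Proof of Theorem 5.1.* Let $p=\lceil1/\alpha\rceil\ge4$ and $k=\lceil d^{\alpha/(p+5)}\rceil$. Let $q$ be the largest power of two with $64k^{p+1}q^{2p}\le d$. Constants below depend on $\alpha$.

We have $q=\Omega(d^{(1-\alpha)/(2p)})$, so $q\ge4k$ for large $d$. Also $q\le d^{\alpha/2}$ and $k^3=O(d^{\alpha/3})$, so $H=O(k^3q\log q)\le d^\alpha$. The maximality of $q$ gives

$$\beta\le K\beta\le\frac{64\cdot4^pk^{(p+5)/2}}{\sqrt d}\le d^{-1/2+\alpha}$$

for large $d$. Lemmas 6.1 and 6.2 now give property 2.

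Put $c=\alpha/(p+6)$, so that $\exp(d^c)\le e^{k/4}$ for large $d$. The bound in Lemma 6.3 is at most $2(8k^2p+5)e^{-k/12}\le1/80$. Hence some MDP in the family has $\mathbb EV^{\hat\pi}(s_0)\le1/80$. On it, Markov's inequality gives $V^{\hat\pi}(s_0)<1/8$ with probability at least $0.9$, while $V^\star(s_0)\ge1/4$.

For the last sentence of the theorem, repeat the argument with $k=\lceil4\ln^2d\rceil$. ∎

The proofs of the three lemmas rest on one calculation. Although the modes use the secret, their mixture does not depend on it.

**Lemma 6.4 (Sealed tokens).**

(a) If a fixed string $x$ far from $y^i$ is typed in a sealed phase, the token has law $\tau_x$.

(b) From any sealed closing state that emits a token, $\mathbb E\,\xi_i(y^i)\in[-\beta,0]$ in case (I), and $\mathbb E\,\xi_i(y^i)=0$ in case (II).

*Proof.* Write $\kappa=\kappa(x,y^i)$. Split $\mathbb E_J\mu^-_{J,x}=\nu_=+\nu_{\ne}$ according to whether $x_J=y^i_J$, so that $\nu_=$ has mass $\kappa$.

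(a) Mode A produces the law $\nu_{\ne}+\kappa\mu$. In mode B, each row has at most $2k$ agreements, so each window with $x_J=y^i_J$ is recorded with probability $(2k)^{-p}$. Since $\beta(2k)^{-p}=n^{-p}$, mode B produces $\nu_=+(1-\kappa)\mu$. The average of these two laws is $\tau_x$ in case (I).

In case (II), modes A, C and D together give

$$\tfrac12(\nu_{\ne}+\kappa\mu)+\Big(\tfrac\beta2\chi_x+\tfrac12\nu_=+\tfrac{\beta-\kappa}2\mu\Big)+\big(\tfrac12-\beta\big)\mu=\tau_x .$$

(b) By (6), the mean is $0$ in modes A and D, and it is $0$ or $-\beta$ in mode B. In mode C it is $\frac{\kappa}{2\beta}-\frac\kappa{2\beta}=0$ if the recorded string is far from $y^i$, and $0$ otherwise. ∎

*Proof of Lemma 6.1.* Fix $f\in\mathcal H$, and let $x^1,\dots,x^K$ be the strings that $\pi_f$ types. After the first phase with $x^i$ near $y^i$, the state is win or lose. Before that, the phases are independent, and $\xi_i$ has law $\frac13\mathbb E_J\mu^+_{J,x^i}+\frac23\tau_{x^i}$. By (6), this law equals

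$$\mu\quad\text{in case (I)},\qquad\qquad\mu+\tfrac\beta3(\chi_{x^i}-\mu)\quad\text{in case (II)}.$$

Call the visible and hidden information other than the tokens the *working memory*. At a given step, an open phase and mode A each have at most $(nq)^p$ possible records. Mode B has at most $(2k)^p(n+1)^p\le(nq)^p$, and mode D has one. Including the detector, win and lose, the working memory outside mode C takes at most

$$3(4k+3)(nq)^p+2\le23k(nq)^p$$

values.

For each such value and each action, form the following distribution on state-action pairs. It has that working memory and that action, independent tokens of law $\mu$ (none if absorbed), and the usual random label. Let $U_h$ be the span of these distributions. Its dimension is at most $46k(nq)^p\le64k^{p+1}q^{2p}$.

In case (I), $d_h^{\pi_f}$ is a mixture of these distributions, so it lies in $U_h$. In case (II), replacing the law of one token by $\mu$ costs at most $2\beta/3$ in $\ell_1$, and so does deleting mode C from the current phase. At most $K$ such changes turn $d_h^{\pi_f}$ into an element of $U_h$. ∎

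*Proof of Lemma 6.2.* We compute the Bellman error of $(Q_{h,y})_h$ at every state. The terms in $\zeta$ match the expected bonuses exactly.

At an opening step the error is zero, because $I$ has mean $1/3$ at the next state. It is zero by definition at typing, settlement and payment steps, at absorbed states, and at closing steps that report near. At any other closing step it equals

$$\sigma(B_{i-1})\big(I-\mathbb E\,\xi_i(y^i)\big).$$

In an open phase this is zero by (6). In a sealed phase, Lemma 6.4(b) shows that it lies in $[0,\beta]$ in case (I) and is zero in case (II). Hence $Q_{h,y}=Q^\star_h$ in case (II).

In case (I) the errors are nonnegative, so backward induction gives $Q_{h,y}\ge Q_h^\star$. Now start from any pair $(s,a)$ and then play the bits of $y$. Every later phase reports near, so the trajectory meets at most one nonzero Bellman error. Telescoping gives $Q_h^\star\ge Q_{h,y}-\beta$.

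Playing $y$ from $s_0$ meets no nonzero error in either case. So $V^\star(s_0)\ge B_0=1/4$. ∎

*Proof of Lemma 6.3.* Run $\hat\pi$ in one further episode. Then $\mathbb EV^{\hat\pi}(s_0)$ is at most $H\zeta=e^{-k/3}$ plus the probability that episode $N+1$ reaches win. We bound this probability in three steps.

*Step 1: removing the labels.* Reveal the entries of $\mathrm{pad}$ as they are used. Until an index $j$ repeats, each label is uniform and independent of everything before it, including the hidden part that it encodes. A repeat has probability at most $((N+1)H)^2/M\le e^{-k/3}$. At this cost we may replace all labels by independent uniform noise.

After the replacement, and given the secret and the earlier observations, the learner's view during a sealed phase is independent of the mode and of the mode's random choices. So is the string $x$ that it types. By Lemma 6.4(a), whenever $x$ is far from $y^i$, the token has conditional law $\tau_x$.

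*Step 2: a reference process.* Consider the process that uses the same rules for opening phases and recording visible bits, and has uniform labels. It draws every open token from $\mu^+_{J,x}$ and every sealed token from $\tau_x$. It never ends an episode early, pays no bonus, and always settles at lose. The learner's interaction with this process is independent of $y$.

Attach to it an unobserved Bernoulli($\zeta$) coin at each typing step and an unobserved Bernoulli($B_K$) coin at each settlement, with $B_K$ computed from $y$. By Step 1, we can couple the two interactions so that they agree unless one of the following occurs in the reference process:

- the string typed in some phase $i$ is near $y^i$;
- a typing coin shows 1;
- a settlement coin shows 1.

In a given episode, the first event has probability at most $Kpe^{-k/3}$, by (5) and the independence from $y$. The second has probability at most $H\zeta=e^{-k/3}$. The third has probability $\mathbb EB_K$.

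*Step 3: the balance decays.* Fix an episode of the reference process. Let $\mathcal F_i$ be generated by the interaction up to the end of its phase $i$ and by $y^1,\dots,y^i$. The string $y^i$ is uniform, and it is independent of $\mathcal F_{i-1}$ and the interaction in phase $i$.

Given $y^i$ and everything before the token is drawn, $\xi_i(y^i)$ has mean $\mathbf 1\{x_J=y^i_J\}$ in an open phase and nonpositive mean in a sealed phase. Therefore

$$\mathbb E[\xi_i(y^i)\mid\mathcal F_{i-1}]\le\tfrac13q^{-p}\le\tfrac1{12}.$$

Let $S_i=\sum_{j\le i}\xi_j(y^j)$. Hoeffding's lemma gives $\mathbb E[e^{\xi_i(y^i)/3}\mid\mathcal F_{i-1}]\le e^{1/36+1/18}=e^{1/12}$. So $\exp\big(\frac13(S_i-i/4)\big)$ is a nonnegative supermartingale. By its maximal inequality, with probability at least $1-e^{-k/3}$ we have $S_i\le i/4+k$ for all $i$.

On this event, induction on $i$ shows that

$$B_i\le\tfrac14\exp\Big(\frac{S_i-i/3}{2k}\Big)\le\tfrac14\exp\Big(\frac12-\frac i{24k}\Big)<\frac12 .$$

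Since $K=8k^2$, we get $B_K\le e^{-k/3}$ on this event. Hence $\mathbb EB_K\le2e^{-k/3}$.

The reference process never reaches win. A union bound over the $N+1$ episodes now gives

$$\mathbb EV^{\hat\pi}(s_0)\le2e^{-k/3}+(N+1)(Kp+3)e^{-k/3}\le(N+1)(Kp+5)e^{-k/3}.\qquad∎$$

## 7 Conclusion

Under Low Occupancy Complexity, the features are unnecessary when the model is exact, and they are worth a factor $\sqrt d$ in accuracy when it is not. Among learners that see only trajectories, BiLin-UCB with a widened constraint has the best possible exponent of $d$. The obstruction is that a trajectory does not distinguish a rare large Bellman error from a frequent small one. Either the features or resets supply that distinction.

Our lower bound follows the original definition in constraining only the greedy policies of $\mathcal H$, and it uses very small action gaps. It does not address the stronger assumption that every policy has a low-rank occupancy. We have also not optimized the powers of $H$, or determined whether the logarithm multiplying $\eta_D$ in Theorem 5.3 is needed.
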